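# Blind Deconvolution on Rotation-Invariant Random Graphs: Exact Recovery When Most Eigenvectors Are Wrong

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many of the graph eigenvectors supplied to a blind deconvolution method need to be correct. The setting is an $N$-node graph with a uniformly random eigenbasis and Bernoulli-Gaussian inputs with $s=\theta N$ sources on average. The number of noiseless outputs lies between orders $\theta^{-1}\log N$ and $s/\log(e/\theta)$. The supplied basis differs from the true one by an arbitrary frequency-domain rotation, chosen independently of the eigenbasis and the inputs. For small $\theta$, under an alignment condition that every well-conditioned positive filter satisfies, order $s\log(e/\theta)$ correct eigenvectors at unknown positions are enough. A reweighted thresholding algorithm then converges geometrically to the exact inputs, up to scale. Order $s$ correct eigenvectors are necessary in the worst case. Both statements follow from error bounds in terms of a soft harmonic mean of the individual eigenvector errors.

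## I. Introduction

Let $\mathcal G$ be an undirected graph on $N$ nodes, with symmetric graph shift operator (GSO) $S=V\Lambda V^\top$. Linear diffusions over $\mathcal G$ are modeled by graph filters, which are polynomials in $S$ and hence have the form $H=V\mathrm{diag}(\tilde h)V^\top$. In blind deconvolution one observes
$$Y=HX\in\mathbb R^{N\times P} \tag{1}$$
and seeks the sparse inputs $X$, up to scale, without knowing the frequency response $\tilde h$ [1], [2].

Ye and Mateos [4] study this task when $V$ is replaced by a perturbed basis $V_p$, and they measure the perturbation by $\|V-V_p\|_F$. Eigenvector errors, however, can be very uneven. An eigenvector with an isolated eigenvalue may be accurate while those in a spectral cluster are scrambled, and the user need not know which is which. This suggests a different question: *is recovery limited by the total error in the eigenbasis, or only by its best few columns?*

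**Related work.** The linear program of [2] is exact under the conditions in [3], which include knowledge of the whole eigenbasis. The stability bound in [4] requires a small perturbation. The graph denoising algorithms in [4], [5] have no source recovery guarantee. Complete dictionary learning needs no graph, but it requires at least $N$ signals [6].

In the frequency domain, our problem resembles blind gain calibration [7], [8] with faulty sensors. Closest in spirit is [9], which finds numerically that message passing on several signals approaches an oracle that knows the faulty sensors. There the faulty readings are independent noise with a known law. Here they are unknown linear functions of the inputs, and all gains are unknown too.

Regression with a majority of corrupted responses goes back at least to [10]. With scalar responses, $d$ unknowns and $N$ equations, the polynomial-time methods reviewed in [11] need about $\sqrt{dN}$ clean equations. That paper gives evidence that the quadratic dependence on the clean fraction is inherent; see also [12]. The idea that vector observations reveal their own noise levels appears in mean estimation [13]. Our algorithm combines it with hard thresholding [14] and reweighting at a shrinking scale [15].

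**Contributions.** We work with a uniformly random eigenbasis, a perturbation independent of that eigenbasis and of the inputs, and Bernoulli-Gaussian inputs in the regime (3) below (Section II). Under an alignment condition, which forces $\theta$ to be small, we bound the error of a new algorithm by a soft harmonic mean of the eigenvector errors. The bound vanishes once order $s\log(e/\theta)$ eigenvectors are correct. For bounded error profiles, we also prove a lower bound for all estimators, given by the same function with its argument reduced by a factor of order $\log(e/\theta)$ (Section III). Section IV describes the algorithm, and Section V discusses limitations. Proofs are in the Supplementary Material.

## II. Preliminaries and Problem Statement

We first recall the estimator studied in [4]. We then specify the perturbation model and the error measure.

**Inverse filtering with a perturbed eigenbasis.** Assume throughout that $H$ is invertible. Given an orthogonal matrix $V_p=[u_1,\dots,u_N]$, the estimator in [4] solves
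$$\min_{\tilde g}\ \|V_p\mathrm{diag}(\tilde g)V_p^\top Y\|_{1,1}\quad\text{s. to}\quad \mathbf 1^\top\tilde g=N. \tag{2}$$
We keep the input model of that paper.

**Definition 1 (Bernoulli-Gaussian inputs).** The entries of $X$ are $\Omega_{iq}\gamma_{iq}/\sqrt\theta$, where all $\Omega_{iq}\sim\mathrm{Bernoulli}(\theta)$ and $\gamma_{iq}\sim\mathrm{Normal}(0,1)$ are independent.

Write $s=\theta N$ and $\ell=\log(e/\theta)$. For a sufficiently large absolute constant $C_0$, we assume
$$C_0\,\theta^{-1}\log N\ \le\ P\ \le\ s/(C_0\ell). \tag{3}$$
For fixed $\theta$ this allows $P=O(\log N)$. It also implies $\theta^2N\ge\log N$.

**Problem statement.** Given $Y$ and $V_p$, we seek $\hat X$ that makes $\sin\angle(\hat X,X)=\min_t\|t\hat X-X\|_F/\|X\|_F$ small, under the following model.

**Definition 2 (Oblivious perturbation of a rotation-invariant graph).** The eigenbasis $V$ is Haar distributed on the orthogonal group and independent of $X$. Moreover $V_p=VQ$, where the orthogonal matrix $Q$ and the response $\tilde h$ are fixed and unknown.

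**Remark 1 (Scope of the model).** Haar eigenbases arise for complete graphs with weights from the Gaussian orthogonal ensemble (GOE), and for white Wishart covariance networks. The matrix $Q$ need not be close to the identity. By conditioning, $(Q,\tilde h)$ may be random if it is independent of $(V,X)$. This covers GOE noise added to $S$, and the Cayley perturbation of [4] with a rotation-invariant generator. It does not cover a basis estimated from $Y$ itself.

**Individual eigenvector errors.** Define
$$\kappa_k=\frac{u_k^\top Hu_k}{\|Hu_k\|},\qquad \sigma_k=\sqrt{1-\kappa_k^2},\qquad \delta_k=\frac{\sigma_k}{|\kappa_k|}\in[0,\infty]. \tag{4}$$
These numbers depend only on $(Q,\tilde h)$. The error $\delta_k$ is the tangent of the angle between $u_k$ and $Hu_k$. We call $u_k$ *correct* if $\delta_k=0$, as happens whenever $u_k$ is an eigenvector of $S$. If $\tilde h>0$ and $\chi=\max\tilde h/\min\tilde h$, then
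$$\kappa_k\ge\chi^{-1/2},\qquad \delta_k\le(\chi-1)\|(V-V_p)e_k\|.$$

Our bounds involve a soft count of the eigenvectors that are accurate at scale $\tau$, and its inverse:
$$n_\delta(\tau)=\sum_{k=1}^N\frac{\tau^2}{\tau^2+\delta_k^2},\qquad \tau_\delta(m)=\inf\{\tau>0:\ n_\delta(\tau)\ge m\}. \tag{5}$$
If at least $m$ eigenvectors are correct, then $\tau_\delta(m)=0$. If $2m\le N$, then $\tau_\delta(m)$ is at most the $\lceil2m\rceil$-th smallest error. If all errors exceed $\tau_\delta(m)$, then $\tau_\delta(m)^2$ is within a factor of two of $m/\sum_k\delta_k^{-2}$. In this sense it is a soft harmonic mean.

## III. Recovery From a Few Good Eigenvectors

Our main result says that the best columns of $V_p$ determine the error, although their positions are unknown. Let $\bar\kappa=N^{-1}\sum_k\kappa_k$.

**Theorem 1 (Exact and stable recovery).** There is an absolute constant $C_1$ with the following property. Adopt Definitions 1 and 2, assume (3), and suppose that the alignment condition
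$$\bar\kappa^2\ge C_1\theta\ell^2 \tag{6}$$
holds. Set $m=C_1s\ell$. With probability at least $1-N^{-10}$, for every iteration budget $T$, the output of Algorithm 1 satisfies
$$\sin\angle(\hat X,X)\le\max\{\tau_\delta(2m),\,2^{-T}\}. \tag{7}$$
In particular, if at least $2C_1s\ell$ columns of $V_p$ are correct, the error is at most $2^{-T}$.

*Proof:* See Supplementary Material B.

For a positive frequency response, (6) holds in each of two cases:

- $\chi\le1/(C_1\theta\ell^2)$, whatever $Q$ is.
- A fraction $\sqrt{C_1\theta}\,\ell$ of the eigenvectors is correct, whatever $\chi$ is.

Thus, for a small enough constant $\theta$, one percent of the eigenvectors and $O(\log N)$ signals give exact recovery for any positive filter. Here $\|V-V_p\|_F^2$ may be of order $N$. Positivity is not essential, since (6) only involves an average.

The estimator (2) behaves differently. On the event in Theorem 1, every matrix $Z=V_p\mathrm{diag}(\tilde g)V_p^\top Y$ obeys
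$$\sin^2\angle(Z,X)\ \ge\ \frac1{4N}\sum_{k}\frac{\delta_k^2}{1+\delta_k^2}, \tag{8}$$
as shown after Lemma 1. Its error is therefore at least an arithmetic mean of the individual errors, however $\tilde g$ is chosen.

The next result shows that the function in (5) is intrinsic to the problem.

**Theorem 2 (Lower bound).** There is an absolute constant $c_0>0$ with the following property. Adopt Definitions 1 and 2, assume (3), and fix $0\le d_1\le\dots\le d_N\le1$. For every estimator $\hat X(Y,V_p)$, there are $Q$ and $\tilde h>0$, with $\chi\le2$ and $\delta_k\le d_k$ for all $k$, such that
$$\sin\angle(\hat X,X)\ge c_0\,\tau_d(c_0s) \tag{9}$$
with probability at least $1/2$.

*Proof:* See Supplementary Material C.

For small $\theta$, the best achievable error over this class therefore lies between $c_0\tau_d(c_0s)$ and $\tau_d(2C_1s\ell)$. Now take $d_k=0$ for $k\le K$ and $d_k=1$ otherwise. If $K\ge2C_1s\ell$, recovery is exact. If $K\le c_0s/2$, the lower bound is of order $\sqrt\theta$, while (7) gives order $\sqrt{\theta\ell}$ even for $K=0$. Below the threshold, correct eigenvectors thus have little effect on the worst-case error.

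## IV. Reweighted Blind Deconvolution Algorithm

Let $a_k=Y^\top u_k/\|Y^\top u_k\|$. If $u_k$ is correct, then $X^\top u_k$ is parallel to $a_k$. The algorithm alternates between testing this relation and enforcing it where it nearly holds.

**Eigenvector weighting.** Given an iterate $Z$ and a scale $\tau$, put $z_k=Z^\top u_k$, $\hat\kappa_k=\langle z_k,a_k\rangle$ and $\hat\sigma_k=\|z_k-\hat\kappa_ka_k\|$. Define
$$\omega_k=\frac{\tau^2\hat\kappa_k^2}{\tau^2\hat\kappa_k^2+\hat\sigma_k^2},\qquad r_k=z_k-\frac{\|z_k\|^2}{\hat\kappa_k}a_k,\qquad \hat n=\sum_k\omega_k, \tag{10}$$
with $\omega_k=0$ and $r_k=0$ when $\hat\kappa_k=0$. The weight $\omega_k$ estimates the $k$-th term of $n_\delta(\tau)$. The residual $r_k$ is orthogonal to $z_k$, which keeps the update from shrinking the iterate.

**Source update.** Let $\Sigma$ be the set of $N\times P$ matrices with at most $2\theta N$ nonzeros per column and at most $2\theta P$ per row. Let $\Pi$ return a nearest point of $\Sigma$ in Frobenius norm. We update
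$$Z\leftarrow\Pi\Big(Z-\frac N{\hat n}\sum_k\omega_ku_kr_k^\top\Big). \tag{11}$$
The row constraint is important in the analysis. It ensures that no choice of weights can combine the wrong eigenvectors into a false sparse solution.

> **Algorithm 1: Reweighted blind deconvolution of graph signals**
>
> **Input:** $Y$, $V_p$, $\theta$, level $m$, budget $T$.
> 1. Set $Z=\Pi(\sum_ku_ka_k^\top)$ and $\tau=\ell^{-1/2}$.
> 2. Repeat $T$ times:
>    - Compute (10). If $\hat n<m$, leave the loop.
>    - Apply (11) and halve $\tau$.
> 3. **Return** $\hat X=Z$.

Computing $\Pi(B)$ is a maximum-weight bipartite $b$-matching problem with weights $B_{iq}^2$, so it takes polynomial time [16]. The rest of an iteration costs $O(N^2P)$. Neither the errors $\delta_k$ nor the number of correct eigenvectors is an input.

## V. Concluding Remarks

For rotation-invariant graphs and oblivious perturbations, under (3) and (6), a small unidentified set of correct eigenvectors suffices for exact blind deconvolution. A gap of order $\log(e/\theta)$ remains between the necessary and sufficient sizes of that set. We have not optimized constants or run numerical experiments.

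Randomness enters the upper bound only through Lemma 1, so the guarantee extends to any instance with the properties listed there. We have not verified them for Erdős–Rényi graphs. Bounded-degree graphs will likely need another argument, because local filters preserve sparsity.

## Supplementary Material

### A. Geometry of the perturbed basis

Write $U=V_p$ and $\nu=\theta\ell$. The symbols $C,c$ denote positive absolute constants that may change between lines. An event is *likely* if it fails with probability $O(N^{-15})$. Note that $U$ is Haar distributed and $U^\top HU$ is deterministic.

We use two standard facts [17], [18].

- *Concentration.* If $F$ is $L$-Lipschitz on the unit sphere of $\mathbb R^d$, or on a component of $O(d)$ with the Frobenius metric, then $\Pr(|F-\mathbb EF|>t)\le2e^{-cdt^2/L^2}$. For $F\ge0$, one may replace $\mathbb EF$ by $(\mathbb EF^2)^{1/2}$.
- *Nets.* A symmetric convex body in $\mathbb R^d$ has an $\varepsilon$-net, in its own norm, of size at most $(1+2/\varepsilon)^d$.

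Fix an index set $\mathcal J$, a subspace of dimension $r$, and $x\ge1$. Apply concentration to $\|U_{\mathcal J}^\top v\|$ on a $1/4$-net. With probability at least $1-2e^{-x}$, every unit vector $v$ in the subspace satisfies
$$\Big|N\sum_{k\in\mathcal J}(u_k^\top v)^2-|\mathcal J|\Big|\le C\big(\sqrt{|\mathcal J|(r+x)}+r+x\big). \tag{12}$$

Let $\Sigma_2$ be defined like $\Sigma$, with both sparsity levels doubled. Set
$$\|B\|_\Sigma=\max\{\langle B,\Xi\rangle:\ \Xi\in\Sigma_2,\ \|\Xi\|_F\le1\}.$$
For $X'\in\Sigma$, expanding $\|\Pi(B)-B\|_F^2\le\|X'-B\|_F^2$ gives
$$\|\Pi(B)-X'\|_F\le2\|B-X'\|_\Sigma. \tag{13}$$

Index the columns of $U$ so that $\delta_1\le\dots\le\delta_N$. Write $Hu_k/\|Hu_k\|=\kappa_ku_k+\sigma_kt_k$, where $t_k\perp u_k$ is a unit vector and $U^\top t_k$ is deterministic. Then $a_k$ belongs to $\mathcal L_k=X^\top\mathrm{span}(u_k,t_k)$.

Rescaling $X$ by a positive number does not affect the algorithm. In Parts A and B we normalize $\|X\|_F^2=N$.

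**Lemma 1.** Adopt Definitions 1 and 2, assume (3), and let $\theta$ be below an absolute constant. It is likely that $X\in\Sigma$ and that the following hold, where $v$ ranges over all $8s$-sparse unit vectors.

**(P1)** For all $j\le N$,
$$\Big|N\sum_{k\le j}(u_k^\top v)^2-j\Big|\le C(\sqrt{j\nu N}+\nu N).$$

**(P2)** For all index sets $\mathcal J$ and integers $1\le M\le N$,
$$N\sum_{k\in\mathcal J}(u_k^\top v)^2\le C\Big(\nu N+M+\sum_{k\in\mathcal J}\log(e+k/M)\Big).$$

**(P3)** For all $k$ and all $f\in\mathrm{span}(u_k,t_k)$,
$$\big|\|X^\top f\|^2-\|f\|^2\big|\le C\sqrt\theta\,\|f\|^2.$$

**(P4)** For every choice of $b_k\in\mathcal L_k$, there is $\lambda\in\mathbb R$ such that
$$\Big\|\sum_ku_kb_k^\top-\lambda X\Big\|_\Sigma\le C\sqrt\nu\,\Big(\sum_k\|b_k\|^2\Big)^{1/2}.$$

*Proof.* **Inputs.** Consider $X$ before normalization. By Chernoff and chi-square bounds, it is likely that $X\in\Sigma$ and that all squared row norms lie in $[P/4,4P]$.

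Condition on a support pattern in $\Sigma$. For a unit vector $y$, the entries of $Xy$ are independent centered Gaussians, with variances at most $1/\theta$ and total variance at most $2N$. Hence $\|Xy\|\le(\sqrt2+1)\sqrt N$, except with probability $e^{-s/2}$. A $1/2$-net and (3) give $\|X\|\le5\sqrt N$.

After normalization, the rows have norm at most $4$ and $\|X\|^2\le100N/P$. Fix such an $X$.

**(P1) and (P2).** There are at most $e^{8\nu N}$ supports of size at most $8s$. Thus (12) holds for all $8s$-sparse vectors, with $r$ replaced by $\nu N$. Taking $x=\nu N$ and a union bound over $j$ proves (P1).

For (P2), take $x=\nu N+M+2\sum_{k\in\mathcal J}\log(e+k/M)$, and note that $|\mathcal J|\le x$. The union bound over $\mathcal J$ costs
$$2e^{-\nu N-M}\prod_k\big(1+(e+k/M)^{-2}\big)\le2e^{-\nu N},$$
because $\sum_k(e+k/M)^{-2}\le M/e$. It remains to sum over $M$.

**(P3).** For $f$ uniform on the sphere, $\|X^\top f\|$ has second moment one and Lipschitz constant at most $10\sqrt{N/P}$. Its likely deviation from one is at most $C\sqrt{\log N/P}\le C\sqrt\theta$. Apply this to $u_k$, $t_k$ and $(u_k+t_k)/\sqrt2$ for all $k$, and polarize.

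**(P4).** Let either $f_k=u_k$ for all $k$, or $f_k=t_k$ for all $k$. Put $A(\alpha)=\sum_k\alpha_ku_kf_k^\top$. By (P3), it suffices to show in both cases that
$$\sup_{\|\alpha\|=1}\big\|\big(A(\alpha)-N^{-1}\mathrm{tr}A(\alpha)\,I\big)X\big\|_\Sigma\le C\sqrt\nu.$$
We treat the off-diagonal and diagonal parts of $A(\alpha)$ separately.

*Off-diagonal part.* Fix a set $\mathcal I$ of $\lceil N/2\rceil$ nodes. Let $E$ be the coordinate projector onto $\mathcal I$, and put $E'=I-E$. Define
$$R_{\mathcal I}=\sup_{\|\alpha\|=1}\|EA(\alpha)E'X\|_\Sigma,\qquad \beta_k=X^\top E'f_k.$$
The restriction of $\beta_k$ to a fixed set of at most $4\theta P$ coordinates has mean squared norm at most $400\theta$. There are at most $e^{4\nu P}$ such sets. By concentration, except with probability $N^{-21}$, all these restrictions have squared norm at most $C\nu$, and all $\|\beta_k\|\le C$. Each row of a matrix in $\Sigma_2$ is supported on such a set, so
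$$\|\Xi\beta_k\|^2\le C\nu\|\Xi\|_F^2\qquad\text{for all }\Xi\in\Sigma_2\text{ and all }k.$$

Now replace $U$ by $OU$, where $O$ is an independent Haar rotation of the coordinates in $\mathcal I$. This preserves the law of $U$ and leaves every $\beta_k$ unchanged. It turns $EA(\alpha)E'X$ into $OW$, where $W=E\sum_k\alpha_ku_k\beta_k^\top$.

Condition on $U$ in the above event, and fix a unit vector $\alpha$. Orthonormality of the $u_k$ gives $\|W\|_F\le C$. It also gives
$$\|\Xi W^\top\|_F^2\le\sum_k\alpha_k^2\|\Xi\beta_k\|^2\le C\nu\|\Xi\|_F^2\qquad(\Xi\in\Sigma_2).$$
Hence $O\mapsto\|OW\|_\Sigma$ is $C\sqrt\nu$-Lipschitz.

Each column of $OW$ is uniform on a sphere in $\mathbb R^{\mathcal I}$. Its $\lfloor4s\rfloor$ largest entries carry an expected fraction at most $C\nu$ of its squared norm, so $\mathbb E\|OW\|_\Sigma^2\le C\nu$. Concentration gives $\|OW\|_\Sigma\le C\sqrt\nu$, except with probability $e^{-3N}$. A $1/2$-net in $\alpha$ now yields $\Pr(R_{\mathcal I}>C\sqrt\nu)\le N^{-20}$.

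Next let $\mathcal I$ be uniform among sets of its size. The off-diagonal part of $A(\alpha)$ is $\mathbb E_{\mathcal I}[EA(\alpha)E']$ times a factor at most $4$. By Markov's inequality, it is likely that $R_{\mathcal I}>C\sqrt\nu$ for at most a fraction $1/N$ of the sets. Since $R_{\mathcal I}\le10\sqrt N$ always, we obtain $\mathbb E_{\mathcal I}R_{\mathcal I}\le C\sqrt\nu$.

*Diagonal part.* Let $p_i=A(\alpha)_{ii}-N^{-1}\mathrm{tr}A(\alpha)$. Since $\|\mathrm{diag}(p)X\|_F\le4\|p\|$, it suffices to show that $\|p\|\le C\sqrt\theta$ uniformly in $\alpha$. Split any unit vector as $y'+y''$, with $\|y'\|\le1$, $\|y'\|_\infty\le\sqrt\theta$ and $\|y''\|_1\le\theta^{-1/2}$.

The rows of $U$ are unit vectors, so it is likely that
$$\|p\|_\infty\le2\max_k\|f_k\|_\infty\le C\sqrt{\log N/N}\le C\theta.$$
This gives $|\langle y'',p\rangle|\le C\sqrt\theta$.

Finally, $A(\alpha)=U\tilde AU^\top$ for a deterministic $\tilde A$ with $\|\tilde A\|_F=1$. For fixed $(y',\alpha)$, the function $\langle y',p\rangle$ of $U$ is $2\sqrt\theta$-Lipschitz and has mean zero on each component of $O(N)$. It is also bilinear in $(y',\alpha)$. Concentration on a product of two $1/2$-nets, of total size at most $25^N$, bounds it uniformly by $C\sqrt\theta$. ∎

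Polarization in (P3) gives the first relation below. Minimizing $\|X^\top(u_k-\mu Hu_k)\|$ over $\mu$ gives the second:
$$|\langle X^\top u_k,a_k\rangle-\kappa_k|\le C\sqrt\theta,\qquad |\mathrm{dist}(X^\top u_k,\mathbb Ra_k)-\sigma_k|\le C\sqrt\theta\,\sigma_k. \tag{14}$$
For $Z$ as in (8), every $Z^\top u_k$ lies in $\mathbb Ra_k$. Hence $\|tZ-X\|_F^2\ge\frac14\sum_k\sigma_k^2$ for all $t$, which proves (8).

### B. Proof of Theorem 1

Choose a sufficiently small absolute constant $\epsilon$ and set $C_1=\epsilon^{-6}$. The constants $C$ below do not depend on $\epsilon$. Condition (6) implies $\theta\le\epsilon^6$ and $m=\epsilon^{-6}\nu N\le N$. Work on the event in Lemma 1. We prove by induction that every pair $(Z,\tau)$ visited by the algorithm satisfies
$$\tan\angle(Z,X)\le\epsilon^2\tau. \tag{15}$$

**Initialization.** By (P4), $\sum_ku_ka_k^\top=\gamma X+E$ with $\|E\|_\Sigma\le C\sqrt{\nu N}$. Taking the inner product with $X$ and using (14) gives $|\gamma-\bar\kappa|\le C\sqrt\nu$. By (6), $|\gamma|\ge\frac12\epsilon^{-3}\sqrt{\nu\ell}$. Then (13) gives $\sin\angle(Z,X)\le C\epsilon^3\ell^{-1/2}$, so (15) holds initially.

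**Setup for one iteration.** Assume (15), with $\tau\le\ell^{-1/2}$. Multiplying $Z$ by a nonzero scalar leaves the weights unchanged and rescales the update. We may therefore write
$$Z=X+\Xi,\qquad \Xi\in\Sigma_2,\quad \langle\Xi,X\rangle=0,\quad \|\Xi\|_F\le\epsilon^2\tau\sqrt N.$$
Put
$$\xi_k=\Xi^\top u_k,\qquad \rho_k^2=\tau^2\kappa_k^2+\sigma_k^2\in[\tau^2,1],\qquad w_k=\tau^2\kappa_k^2/\rho_k^2.$$
The oracle weights $w_k$ are nonincreasing, and their sum is $n=n_\delta(\tau)$. Let $\bar n=\max(n,m)$ and $M=\lceil\epsilon\bar n\rceil$, so that $\nu N\le M\le2\epsilon\bar n$.

**Step 1: few frequencies carry a large error.** Let
$$\mathcal J=\{k:\|\xi_k\|>\epsilon\rho_k\},\qquad D=M+\sum_{k\in\mathcal J}\log(e+k/M).$$
For every $k$ we have
$$\log(e+k/M)\le4\rho_k^2/(\epsilon\tau^2).$$
Indeed, if $\kappa_k^2\ge1/2$, then $k\le n/w_k\le2n\rho_k^2/\tau^2$, and we use $\log(e+x)\le1+x$. Otherwise $\rho_k^2/\tau^2\ge\ell/2$, while $\log(e+N/M)\le2\ell$.

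Applying (P2) to each column of $\Xi$ gives $\sum_{k\in\mathcal J}\|\xi_k\|^2\le CD\epsilon^4\tau^2$. Consequently
$$D\le M+\frac4{\epsilon^3\tau^2}\sum_{k\in\mathcal J}\|\xi_k\|^2\le M+C\epsilon D,$$
so $D\le2M$. For all $8s$-sparse unit vectors $v$, it follows that
$$|\mathcal J|\le C\epsilon\bar n,\qquad N\sum_{k\in\mathcal J}(u_k^\top v)^2\le C\epsilon\bar n. \tag{16}$$

**Step 2: the weights are close to the oracle weights.** Put $\pi_k=\hat\kappa_k-\kappa_k$ and $\zeta_k=\langle\xi_k,a_k\rangle$. Apply (P4) with $b_k=\zeta_ka_k$ and pair the result with $\Xi$. Since $\Xi\perp X$, we get $\|\zeta\|^2\le C\sqrt\nu\,\|\zeta\|\,\|\Xi\|_F$. By (14), $|\pi_k|\le|\zeta_k|+C\sqrt\theta$. Therefore $\sum_k\pi_k^2\le C\nu N$.

For $k\notin\mathcal J$, (14) also gives
$$|\pi_k|\le2\epsilon,\qquad \big|(\tau^2\hat\kappa_k^2+\hat\sigma_k^2)^{1/2}-\rho_k\big|\le3\epsilon\rho_k.$$
If $\kappa_k^2\ge1/2$, these imply $|\omega_k-w_k|\le C\epsilon w_k$. Otherwise $\rho_k^2\ge1/2$, and we use $|\hat\kappa_k^2-\kappa_k^2|\le\epsilon\kappa_k^2+2\pi_k^2/\epsilon$. In both cases,
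$$|\omega_k-w_k|\le C\epsilon w_k+C\epsilon^{-1}\tau^2\pi_k^2\qquad(k\notin\mathcal J). \tag{17}$$

We control the two terms in turn. First write $w$ as a combination of indicators of initial segments, with coefficients $w_j-w_{j+1}\ge0$, where $w_{N+1}=0$. Then (P1) and Cauchy–Schwarz give
$$\Big|N\sum_kw_k(u_k^\top v)^2-n\Big|\le C(\sqrt{n\nu N}+\nu N)\le C\epsilon\bar n. \tag{18}$$

Second, the numbers $\pi_k^2$ with $k\notin\mathcal J$ lie in $[0,1]$ and sum to at most $M'=\lceil C\nu N\rceil$. Using (P2) with parameter $M'$ on sets of size at most $M'$, we find
$$N\sum_{k\notin\mathcal J}\pi_k^2(u_k^\top v)^2\le C\nu\ell N.$$
Moreover, (6) gives $n\ge\tau^2\sum_k\kappa_k^2\ge\epsilon^{-6}\tau^2\nu\ell N$. Combine these two estimates with (16)–(18), using $|\omega_k-w_k|\le1$ on $\mathcal J$. The result is
$$|\hat n-n|\le C\epsilon\bar n,\qquad \Big|N\sum_k\omega_k(u_k^\top v)^2-\hat n\Big|\le C\epsilon\bar n. \tag{19}$$

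If the algorithm stops, then $\hat n<m$, and (19) forces $n<2m$. Thus $\tau\le\tau_\delta(2m)$, and (15) proves (7). Otherwise $\hat n\ge m$, and (19) gives $\bar n\le2\hat n$.

**Step 3: the update halves the error bound.** Let $b_k=\omega_k(r_k-\xi_k)$, which belongs to $\mathcal L_k$. The argument of $\Pi$ in (11) is
$$B=X+\Big(I-\frac N{\hat n}\sum_k\omega_ku_ku_k^\top\Big)\Xi-\frac N{\hat n}\sum_ku_kb_k^\top.$$
Polarizing (19) column by column bounds the $\Sigma$-norm of the middle term by $C\epsilon\|\Xi\|_F\le C\epsilon^3\tau\sqrt N$.

For $\hat\kappa_k\ne0$ we have $\|r_k\|=\|z_k\|\hat\sigma_k/|\hat\kappa_k|$. Hence $\omega_k\|r_k\|\le\tau\sqrt{\omega_k}\,\|z_k\|$ for all $k$. Since $\|z_k\|\le2+\|\xi_k\|$, it follows that $\|b_k\|\le2\sqrt{\omega_k}(\tau+\|\xi_k\|)$. By (19), $\sum_k\|b_k\|^2\le C\tau^2\hat n$.

By (P4), the last term of $B$ is therefore a multiple of $X$ plus a matrix with $\Sigma$-norm at most
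$$C\tau\sqrt N\sqrt{\nu N/\hat n}\le C\epsilon^3\tau\sqrt N.$$
Altogether $B=\gamma X+E$, with $\|E\|_\Sigma\le C\epsilon^3\tau\sqrt N$.

Because $r_k\perp z_k$, we have $\langle B,Z\rangle=\|Z\|_F^2$. As $Z\in\Sigma$ and $\langle X,Z\rangle=N$, this yields
$$\gamma N\ge\|Z\|_F(\|Z\|_F-\|E\|_\Sigma)\ge N/2.$$
Now (13) gives $\sin\angle(\Pi(B),X)\le C\epsilon^3\tau$. For small $\epsilon$, this implies (15) with $\tau/2$ in place of $\tau$. If the algorithm performs all $T$ updates, then $\tau\le2^{-T}$, and (7) follows. ∎

### C. Proof of Theorem 2

We place a prior on the filter and show that each input remains uncertain, even when all the other inputs are revealed. Scale $X$ so that its nonzero entries are standard normal.

**The prior.** Let $\tau=\tau_d(s/100)$, which we may assume is positive. Then $\tau\le1$, and the nonincreasing numbers $w_k=\tau^2/(\tau^2+d_k^2)$ sum to $s/100$.

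Put $k_1=\lfloor s/50\rfloor+1$ and $k_j=2^{j-1}k_1$. Let $L$ be the largest index with $2k_L\le N$, so that $1\le L\le6\ell$. Partition the indices into blocks
$$\mathcal B_0=[1,k_1],\qquad \mathcal B_j=(k_j,k_{j+1}]\ \ (1\le j<L),\qquad \mathcal B_L=(k_L,N].$$
For $j\ge1$, their sizes satisfy $k_j\le n_j\le3k_j$. Since $w_{k_1}<1/2$, all $d_{k_j}$ exceed $\tau$. Monotonicity then gives
$$\sum_{j\ge1}n_j\tau^2/d_{k_j}^2\le6\sum_{j\ge1}k_jw_{k_j}\le12\sum_kw_k\le s. \tag{20}$$

Independently of $(U,X)$, draw
$$\tilde H=U^\top HU=I+\mathrm{blkdiag}(0,\eta_1W_1,\dots,\eta_LW_L),\qquad \eta_j=\frac{d_{k_j}}{10\sqrt{n_j}}.$$
The $W_j$ are independent GOE matrices, with off-diagonal variance one and diagonal variance two. Diagonalizing $\tilde H=Q^\top\mathrm{diag}(\tilde h)Q$ and setting $V=UQ^\top$ gives the model of Definition 2.

It is likely that $\|W_j\|\le3\sqrt{n_j}$ for all $j$. In that case $\tilde h\in[0.7,1.3]^N$ and $\delta_k\le d_k$ for all $k$, so the instance is admissible.

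**Side information.** Fix a column $x$ of $X$, with support $\mathcal S$. Let $\mathcal W_j\subset\mathbb R^{\mathcal B_j}$ be spanned by the restrictions to $\mathcal B_j$ of the other columns of $U^\top X$. Put
$$\mathcal W=\mathbb R^{\mathcal B_0}\oplus\mathcal W_1\oplus\dots\oplus\mathcal W_L.$$
Reveal $U$, $\mathcal S$, the other columns of $X$, and the action of $\tilde H$ on $\mathcal W$. This determines all the other outputs.

Let $G_jx$ be the coordinate vector of $U^\top x$ in an orthonormal basis of $\mathbb R^{\mathcal B_j}\ominus\mathcal W_j$. The compressions $W_j'$ of $W_j$ to these subspaces remain independent GOE matrices, independent of $x$. The remaining output is determined by
$$o_j=(I+\eta_jW_j')G_jx\qquad(1\le j\le L)$$
together with two known linear functions of $x$. These are $\tilde H\Pi_{\mathcal W}U^\top x$ and $\Pi_{\mathcal W}\tilde H(I-\Pi_{\mathcal W})U^\top x$, where $\Pi_{\mathcal W}$ projects onto $\mathcal W$. Each has rank at most $k_1+LP$.

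Let $\mathcal N\subset\mathbb R^{\mathcal S}$ be their common kernel. It is likely that $s/2\le|\mathcal S|\le2s$, and then (3) gives $\dim\mathcal N\ge s/4$.

Put $\beta=c_2\tau$ for a small absolute constant $c_2$. Decompose $x=x^0+\beta g$ into conditionally independent Gaussian vectors, with $g$ standard normal on $\mathcal N$. Reveal $x^0$ as well. The data now depend on $g$ only through $o=(o_j)$.

**A likely event.** It is likely that, for all $j\ge1$ and all $v\in\mathbb R^{\mathcal S}$,
$$\|G_jv\|^2\le Cn_j\|v\|^2/N,\qquad \|G_jx^0\|^2\ge\theta n_j/32. \tag{21}$$
The first bound follows from (12), since $n_j\ge s/50$.

For the second, apply (12) to the column space of $X$. By (3), $\|U_{\mathcal B_j}^\top v\|^2\ge n_j\|v\|^2/(2N)$ on that space. The squared distance from $x$ to the span of the other columns dominates a chi-square variable with $|\mathcal S|-P$ degrees of freedom, so it is likely at least $s/4$. Hence $\|G_jx\|^2\ge\theta n_j/8$. It is also likely that $\|g\|^2\le4s$. Subtracting $\beta G_jg$ then proves the second bound when $c_2$ is small.

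**Information bound.** Condition on side information satisfying (21) and $s/2\le|\mathcal S|\le2s$. Condition also on the event $\|g\|^2\le4s$.

Given $g$, the $o_j$ are independent Gaussian vectors with mean $G_jx$ and covariance
$$\eta_j^2\big(\|G_jx\|^2I+G_jx(G_jx)^\top\big).$$
Call their joint law $\mathsf P_g$. By (21), $\|\beta G_jg\|\le C\beta\|G_jx^0\|$. The covariance eigenvalues relative to those under $\mathsf P_0$ therefore lie in $[1-C\beta,1+C\beta]$. The Gaussian divergence formula, $d_{k_j}\le1$ and (20) give
$$\mathrm{KL}(\mathsf P_g\|\mathsf P_0)\le C\beta^2\sum_j(\eta_j^{-2}+n_j)\le Cc_2^2s.$$

Let $\hat x$ be the corresponding column of $\hat X$, and consider the event
$$\mathcal A=\{\mathrm{dist}(x,\mathbb R\hat x)\le c_3\beta\sqrt s\}.$$
If $o$ were drawn from $\mathsf P_0$, then $\hat x$ would be independent of $g$. Project onto $\mathcal N\cap\hat x^\perp$, whose dimension is at least $s/5$. A centered ball has the largest Gaussian mass among its translates. Thus $\mathcal A$ would have probability at most
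$$2\Pr(\chi^2_{\lceil s/5\rceil}\le c_3^2s)\le e^{-s}$$
for a small absolute constant $c_3$. The factor two accounts for the conditioning on $\|g\|$.

The data processing inequality now bounds the true conditional probability of $\mathcal A$ by $(Cc_2^2s+\log2)/s$. For small $c_2$ and large $C_0$, its unconditional probability is at most $1/10$.

**Conclusion.** It is likely that $\|X\|_F^2\le4sP$. If in addition $\sin\angle(\hat X,X)\le c_3\beta/3$, then $\mathcal A$ occurs for at least half of the columns. By Markov's inequality, this has probability at most $1/5$.

The prior is admissible with probability at least $0.99$. Hence there is an admissible $(Q,\tilde h)$ for which the error exceeds $c_2c_3\tau/3$ with probability at least $1/2$. Taking $c_0=\min(1/100,\,c_2c_3/3)$ completes the proof. ∎
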